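# $L_1$ penalized LAD without a scale condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty level of the $L_1$ penalized LAD estimator requires only that the noise have median zero, but its error bounds require a scale condition as well. We ask what remains when that condition is dropped. Error is measured as for the sample median, by how far the fitted hyperplane is from splitting the conditional distributions in half. For Gaussian design, the estimator has the minimax rate $\sqrt{k\log p/n}$ for every continuous median zero noise independent of the regressors. When the noise law varies with the regressors, its exact worst case rate is $(k\log p/n)^{1/4}$, although the minimax rate does not change. We construct a polynomial time estimator with rate $\sqrt{k/n}+k^2/n$, up to logarithms. A matching lower bound for low degree polynomials indicates that penalized LAD is the best efficient method once $k$ exceeds $n^{3/7}$. For $p<n$ we obtain a root-$n$ rate in polynomial time with no condition on the design.

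## 1 Introduction

Consider $n$ independent copies $(x_i,y_i)$ of
$$y=x'\beta+z,\tag{1}$$
where $\beta\in\mathbb R^p$ has support $T$ of size at most $k$. Write $X$ for the design matrix and $Y$ for the response vector. Our only assumption on the noise is that, given $x$, it has a continuous distribution with median zero.

Wang [1] studied the $L_1$ penalized least absolute deviation (PLAD) estimator
$$\hat\beta\in\arg\min_\gamma\ \|Y-X\gamma\|_1+\lambda\|\gamma\|_1,\qquad \lambda=2c\sqrt{n\log p},\quad c>1.\tag{2}$$
This penalty is valid for every noise in (1). His bound $\|\hat\beta-\beta\|_2=O(a^{-1}\sqrt{k\log p/n})$ needs more: both tails of every $z_i$ must be at most $1/(2+at)$ at distance $t$. He remarks that, given a common $a$, the noises need not be identically distributed.

The sample median $\hat m$ has a guarantee with no scale in it. For every continuous $F$, the error $|F(\hat m)-1/2|$ is of order $n^{-1/2}$. The corresponding quantity in regression is
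$$D(\gamma)=E\,\big|P(y\le x'\gamma\mid x)-\tfrac12\big|.$$
Does PLAD have a bound on $D$ that is as universal as its penalty? If not, does any efficient estimator?

The earlier results that we know of do not settle this. The bounds of [1, 2] control $D$ only through the ratio of an upper and a lower bound on the noise density. Results for oblivious outliers need every observation to have a fixed chance of small noise, or noise independent of the design [3, 4]. See also [5] for unknown noise levels. Sign based inference [6] and regression depth [7, 8] suit model (1), but lead to nonconvex searches. The conformal method of [9] controls coverage averaged against a chosen class of functions, rather than the absolute error $D$. Closest on the algorithmic side is [10], where rescaled LAD recovers $\beta$ when every response is exact with probability above one half.

We prove three things.

(1) For Gaussian design, PLAD has $D=O(\sqrt{k\log p/n})$ whenever $z$ is independent of $x$. In general its rate is $(k\log p/n)^{1/4}$, and this is sharp. So identical distribution does matter once the scale condition is removed.

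(2) A different polynomial time estimator does better when $k\ll n^{3/7}$. Up to logarithms, the rates are as follows.

| Sparsity | Minimax | PLAD | Polynomial time |
|---|---|---|---|
| $k\le n^{1/3}$ | $\sqrt{k/n}$ | $(k/n)^{1/4}$ | $\sqrt{k/n}$ |
| $n^{1/3}\le k\le n^{3/7}$ | $\sqrt{k/n}$ | $(k/n)^{1/4}$ | $k^2/n$ |
| $k\ge n^{3/7}$ | $\sqrt{k/n}$ | $(k/n)^{1/4}$ | $(k/n)^{1/4}$ |

The upper bounds are unconditional. The lower bounds in the last two rows of the last column are proved for low degree polynomials, when $p\ge k^3$.

(3) When $p<n$, a reweighting scheme attains $D=O(p\sqrt{\log n/n})$ for every design distribution.

Section 2 relates $D$ to the signs of the residuals. Section 3 gives the estimators and their properties, and Section 4 the lower bounds. Section 5 contains the proofs.

## 2 Choice of Loss

Let $n\ge2$ and $L=\log(n\vee p)$. The letter $C$ denotes constants that may change between lines. They are absolute, except that in statements about (2) they depend on $c$.

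Put $r_i(\gamma)=y_i-x_i'\gamma$, $I_i=\operatorname{sign}(z_i)$ and $S=X'I$. The $I_i$ are independent fair signs, independent of $X$. For $\delta\ge0$, call $i$ a *$\delta$-error* of $\gamma$ if $I_ir_i(\gamma)<-\delta$, and let $\mathcal E_\delta(\gamma)$ be the number of such $i$. For fixed $\gamma$, a $0$-error has probability exactly $D(\gamma)$. Our task is therefore to recover most of the signs of the noise.

These errors are not observed, but two vectors $\gamma,\tilde\gamma$ can be compared. Let $\epsilon_i$ be the sign of $x_i'(\tilde\gamma-\gamma)$ if $|x_i'(\tilde\gamma-\gamma)|>2\delta$, and $0$ otherwise. Define
$$W_\delta(\gamma,\tilde\gamma)=\sum_{i:\,\epsilon_i\ne0}\big(2\cdot1\{\epsilon_ir_i(\gamma)>\delta\}-1\big).$$

**Lemma 1.** *For any design, with probability at least $1-Ce^{-L}$, the following hold for all $s\ge1$, $\delta\ge0$ and $s$-sparse $\gamma,\tilde\gamma$:*
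$$nD(\gamma)\le2\mathcal E_0(\gamma)+CsL,\tag{3}$$
$$2\mathcal E_{3\delta}(\gamma)-4\mathcal E_\delta(\tilde\gamma)-C_1\sqrt{nsL}\ \le\ W_\delta(\gamma,\tilde\gamma)\ \le\ 2\mathcal E_\delta(\gamma)+C_1\sqrt{nsL}.\tag{4}$$

For a set $\mathcal P$ of $s$-sparse vectors, let $\operatorname{sel}(\mathcal P)$ minimize $\max_{\tilde\gamma\in\mathcal P}W_0(\gamma,\tilde\gamma)$ over $\gamma\in\mathcal P$. This is regression depth [7, 8] restricted to $\mathcal P$. Comparing with the best member of $\mathcal P$ in (4), and then using (3), gives
$$nD(\operatorname{sel}(\mathcal P))\le6\min_{\gamma\in\mathcal P}\mathcal E_0(\gamma)+C\sqrt{nsL}.\tag{5}$$

Taking all $k$-sparse vectors for $\mathcal P$ yields $D\le C\sqrt{kL/n}$, at exponential cost. Conversely, for standard Gaussian design and noise, $D(\gamma)=\pi^{-1}\arctan\|\gamma-\beta\|_2$. The usual lower bound of order $\sqrt{k\log(p/k)/n}$ for the $L_2$ error [11] thus applies to $D$ when $kL\le n$. This gives the minimax column of the table.

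## 3 Properties of the Estimators

Except in Theorem 3 and Remark 2, we assume from now on that $x\sim N(0,\mathrm{Id}_p)$ and $1\le k\le n\le p$.

### 3.1 Conditions on design matrix $X$

**Lemma 2.** *With probability at least $1-C/p$, we have $\|S\|_\infty\le2\sqrt{nL}$, and the following hold for all positive integers $s,m,d$, with $\nu=C_0\sqrt L$.*

*(a) If $v$ is $s$-sparse, then $\|Xv\|_2^2\le C(n+sL)\|v\|_2^2$, and $\sum_{i\in B}(x_i'v)^2\le s\nu^2\|v\|_2^2$ whenever $|B|\le s$. In particular, fewer than $s$ rows have $|x_i'v|>\nu\|v\|_2$.*

*(b) If $0\le w_i\le1/m$ and $\sum w_i=1$, then any $m$ entries of $\mathrm{Id}-\sum w_ix_ix_i'$ have Euclidean norm at most $CL$. Also $\sum w_i(x_i'v)^2\le\nu^2\|v\|_2^2$ for $m$-sparse $v$.*

*(c) If $v_1,\dots,v_d$ are $s$-sparse and $A=\{x:\max_l|x'v_l|\le1\}$, then at most $2nP(A)+CdsL$ rows lie in $A$.*

### 3.2 Important Lemmas

PLAD controls the sum of $|x_i'(\hat\beta-\beta)|$ over its errors. Many errors can therefore hide in a thin slab orthogonal to $\hat\beta-\beta$. Such observations have small residuals, so they can be located. Their covariance matrix is then nearly singular in the direction of $\hat\beta-\beta$. The next two steps exploit this.

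Set
$$q=\lceil C_3L^{14}\rceil,\qquad m=\big\lceil q(2k^2+6\sqrt{nkL})\big\rceil,\qquad K=\lceil2k\nu^2q^2\rceil,$$
with $C_3$ large. In this subsection we work on the events of Lemmas 1 and 2. We also assume that $L^{15}(\sqrt{k/n}+k^2/n)$ is below a small constant, so that $m,K\le n$.

**Refinement.** The input is a $k$-sparse $\mu$ and a radius $R$. With $\tau=R/q$, solve the linear program
$$\hat\gamma\in\arg\min\Big\{\sum_i(|r_i(\gamma)|-\tau)_+:\ \|\gamma-\mu\|_1\le\sqrt{2k}\,R\Big\}.$$
The loss is Vapnik's insensitive loss. The dual solution gives subgradients $u_i$ of this loss at $r_i(\hat\gamma)$ such that $u'X(\gamma-\hat\gamma)\le0$ for all feasible $\gamma$. Let $\pi_i=1-|u_i|$ and $\Pi=\sum\pi_i$.

If $\Pi<m$, return one *candidate*, namely $\mu$ plus the $K$ largest entries of $\hat\gamma-\mu$. Here and below, "largest" refers to absolute value.

If $\Pi\ge m$, put $w_i=\pi_i/\Pi$ and $\Sigma_w=\sum w_ix_ix_i'$, and proceed as follows.

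1. Let $\tilde y_i$ be $r_i(\mu)$ clipped to $[-\nu R,\nu R]$, and let $b=\sum w_i\tilde y_ix_i$.
2. Let $\omega_j$ be the Euclidean norm of the $2k$ largest entries in row $j$ of $\mathrm{Id}-\Sigma_w$. Let $J$ consist of the $kq$ indices with largest $|b_j|$ and the $kq$ indices with largest $\omega_j$.
3. Let $\hat h$ be a $w$-weighted least squares fit of $\tilde y$ on the columns in $J$. Let $U\subset\mathbb R^J$ be spanned by the eigenvectors of $(\Sigma_w)_{JJ}$ with eigenvalue at most $q^{-1/2}$.
4. Consider each $g\in U$ whose coordinates in this eigenbasis are multiples of $R/\sqrt q$ in $[-R,R]$. Return as a *child* the vector formed by the $k$ largest entries of $\mu+P_{U^\perp}\hat h+g$.

The use of the largest entries of a weighted covariance matrix is borrowed from robust sparse estimation [12].

**Lemma 3.** *Refinement returns at most $n^8$ children. If $\|\mu-\beta\|_2\le R$, it returns either a candidate with $\mathcal E_0\le2m+K$, or a child within distance $R_1=C_2L^{3/2}q^{-1/4}R$ of $\beta$. The constant $C_2$ does not depend on $C_3$.*

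Repeated refinement would produce exponentially many vectors. The second step prevents this.

**Pruning.** The input is a set of children. Put $\delta=\nu R_1$, $N=\lceil\log_2n\rceil$ and $\rho=3(N+1)\delta$. A child $\gamma$ *survives* if $W_\delta(\gamma,\tilde\gamma)\le4k+C_1\sqrt{nkL}$ for every child $\tilde\gamma$. If none survives, return nothing.

Otherwise take any survivor $\gamma_0$. For $l=1,\dots,N$, let $\gamma_l$ be a survivor farthest from the affine span of $\gamma_0,\dots,\gamma_{l-1}$, and let $a_l$ be that distance. Put $V=\prod_l\max(1,a_l/\rho)$.

- If $V\ge n$, return the average of $\gamma_0,\dots,\gamma_N$ as a candidate.
- If $V<n$, apply Gram–Schmidt to the vectors $\gamma_l-\gamma_0$. For each survivor $\gamma$, the resulting coordinates of $\gamma-\gamma_0$ lie in $\prod_l[-a_l,a_l]$. Cover this box by cubes of side $\rho$, and return a *list* containing one survivor from each occupied cube.

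**Lemma 4.** *A returned list has at most $3n^3$ members. If some child is within $R_1$ of $\beta$, then pruning returns either a candidate with $\mathcal E_0\le CL^2\sqrt{nk}$, or a list with a member within $R/2$ of $\beta$.*

### 3.3 Main Theorems

**Theorem 1.** *With probability at least $1-C/p$, every solution of (2) satisfies*
$$D(\hat\beta)\le C\Big(\frac{k\log p}{n}\Big)^{1/4}.$$
*If $z$ is independent of $x$, the exponent $1/4$ can be replaced by $1/2$.*

We now define the second estimator. Start with the list $\{0\}$, the radius $R=\|Y\|_\infty$ and the pool $\mathcal P=\{0\}$. In each round, refine every member of the list and prune the set of all children. Add every candidate produced to $\mathcal P$. If pruning returns a list, halve $R$ and continue with that list. Otherwise stop and output $\tilde\beta=\operatorname{sel}(\mathcal P)$.

Let $\delta_*$ be the smallest sup norm error with which some $k$ columns of $X$ fit some $k+1$ responses. It is almost surely positive, because the noise is continuous.

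**Theorem 2.** *With probability at least $1-C/p$,*
$$D(\tilde\beta)\le C(\log p)^{15}\Big(\sqrt{\frac kn}+\frac{k^2}n\Big),$$
*and the procedure stops within $\log_2(\|Y\|_\infty/\delta_*)+C\log p$ rounds. Each round uses a number of linear programs and matrix operations that is polynomial in $n$ and $p$.*

If the smallness assumption of Section 3.2 fails, the bound is trivial and we set $\tilde\beta=0$.

**Remark 1.** The scale of the data affects only the running time, and only through a logarithm. For rational data with $\delta_*>0$, Cramer's rule bounds that logarithm by a polynomial in the input length. The procedure needs an upper bound $k$ on the sparsity. Its purpose is to identify the attainable rate, and we have not optimized the polynomial or the power of $\log p$.

In low dimension the Gaussian assumption can be dropped too.

**Theorem 3.** *Let $x$ have any distribution on $\mathbb R^p$ with $p\le n$, and let $R\ge2$. There is an estimator $\check\beta$, computed in $\mathrm{poly}(n,\log R)$ arithmetic operations, with the following property. Outside an event of probability $C/n$, if $\|\beta\|_2\le R$ and $|z_i|\ge\|x_i\|_2/R$ for all $i$, then*
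$$D(\check\beta)\le Cp\sqrt{\frac{\log n}n}.$$

The bound does not involve $R$, which may be exponentially large. It exceeds the bound for exhaustive search by a factor $\sqrt p$, and we do not know whether this is necessary. The iteration is given in Section 5.7. It is related to the ellipsoid method and the rescaled perceptron [13].

**Remark 2.** Ordinary LAD has no such property, even for a well conditioned design with $p=2$. Let $g_1,g_2$ be independent standard normal variables. With probability $1/2$ take $x=(g_1,g_2)$ and $|z|>\|x\|_2$. Otherwise take $x=(g_1/n,g_2)$ and $|z|\le n^{-2}$.

On the unit ball around $\beta$, the loss of the first group is linear, with slope of order $\sqrt n$ in the first coordinate. The second group has slope $O(1)$ in that coordinate. So with probability tending to one, no minimizer lies inside the ball. The second group then gives $D\ge1/4-o(1)$.

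## 4 Lower Bounds

Fix $0<\varepsilon\le1/2$. For a set $T$ of size $k$, let $\beta=1_T/\sqrt k$ and $t=x'\beta$. Let $\zeta$ be $\max(|t|,1/\varepsilon)$ plus an independent standard exponential variable. Define a law $P_T$ for $(x,y)$ as follows.

- If $|t|>\varepsilon$, then $y=\pm\zeta$ with probability $1/2$ each.
- If $|t|\le\varepsilon$, then $y$ is uniform on $[-\varepsilon,\varepsilon]$ with probability $1/2$, and $y=\pm\zeta$ with probabilities $1/4\pm t/(4\varepsilon)$.

In both cases $P(y\le t\mid x)=1/2$, so (1) holds. Let $P_0$ have the same marginals, with $x$ and $y$ independent. It satisfies (1) with $\beta=0$.

**Theorem 4.** *Assume $kL\le n$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) Under $P_0$, $D(\gamma)\ge c_0\varepsilon$ whenever $\|\gamma\|_2\ge\varepsilon/10$. Under $P_T$, $D(\gamma)\ge c_0\varepsilon$ whenever $\|\gamma\|_2<\varepsilon/10$.*

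*(b) Let $\varepsilon=\min(1/2,\sqrt{c-1})\,(kL/n)^{1/4}$. Under $P_T$, with probability at least $1-2/p$, the estimator (2) equals $0$, and so $D(\hat\beta)\ge c_0\varepsilon$.*

*(c) Let $k^3\le p$, $1\le d\le k/2$ and*
$$\varepsilon=c_0\min\Big\{\Big(\frac{kL}n\Big)^{1/4},\ \frac{k^2L}{nd}\Big\}.$$
*Let $E_0$ be expectation for a sample from $P_0$, and $E_1$ expectation for a sample from $P_T$ with $T$ uniformly random. If $f(X,Y)$ is square integrable under $E_0$ and is a polynomial of degree at most $d$ in $X$, with arbitrary dependence on $Y$, then*
$$|E_1f-E_0f|\le Cp^{-1/10}\sqrt{\operatorname{Var}_0f}.$$

**Remark 3.** By (a), an estimator with $D<c_0\varepsilon$ distinguishes the two models through its norm. By (c), no polynomial of degree $d$ separates them. Taking $d$ of order $L^2$ is a standard proxy for polynomial time [14]. This choice matches Theorem 2 up to logarithms in the middle row of the table. It matches Theorem 1 up to a constant when $k\ge n^{3/7}L^{5/7}$.

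Low degree bounds are evidence of hardness, not proofs of it, and they can fail [15]. Nearly singular sparse directions were used as a source of hardness in [16, 17], for Gaussian noise and correlated designs. Here the design is isotropic and the noise selects the singular subsample. The Hermite calculation follows the approach of [18] to single index models.

## 5 Proofs

### 5.1 Technical Lemmas

We use three standard facts.

**(F1)** [19, Theorem 5.1] Suppose a class of sets cuts at most $e^H$ subsets from any $2n$ points. Let $N(A)$ count how many of $n$ i.i.d. points lie in $A$. With probability at least $1-8e^{-t}$, every $A$ in the class satisfies
$$N(A)\le2nP(A)+C(H+t),\qquad nP(A)\le2N(A)+C(H+t).$$

**(F2)** [20] A family of $N$ polynomials of degree at most two in $r$ variables has at most $(CN)^r$ sign patterns in $\{-1,0,1\}^N$.

**(F3)** Let $\phi_i$ be fixed 1-Lipschitz functions, let $r\ge1$, and let $X$ be Gaussian. With probability at least $1-p^{-2}$,
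$$\sup_{\|v\|_1\le r,\ \|v\|_2\le1}\Big|\sum_i\big(\phi_i(x_i'v)-E\phi_i(x_i'v)\big)\Big|\le Cr\sqrt{nL}.$$
Indeed, symmetrization and contraction [21] bound the mean. The supremum is $\sqrt n$-Lipschitz in $X$, so Gaussian concentration applies.

### 5.2 Proof of Lemmas 1 and 2

By (F2) and a union over supports, the $0$-error sets of $s$-sparse vectors have $H\le CsL$. Fact (F1) with $t=sL$, summed over $s$, gives (3).

Likewise, given $X$, there are at most $e^{CsL}$ possible vectors $\epsilon$. Hoeffding's inequality gives $|\sum\epsilon_iI_i|\le C_1\sqrt{nsL}$ for all of them. Now compare the $i$th term of $W_\delta$ with $\epsilon_iI_i$. They differ by at most $2$.

- The term is larger only if $\epsilon_i=-I_i$ and $\epsilon_ir_i(\gamma)>\delta$. Then $i$ is a $\delta$-error of $\gamma$.
- Suppose $i$ is not a $\delta$-error of $\tilde\gamma$. If $\epsilon_i=I_i$, then $\epsilon_ir_i(\gamma)=I_ir_i(\tilde\gamma)+|x_i'(\tilde\gamma-\gamma)|>\delta$. Hence the term is never smaller than $\epsilon_iI_i$.
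- If in addition $i$ is a $3\delta$-error of $\gamma$, then $I_ix_i'(\tilde\gamma-\gamma)<-2\delta$. So $\epsilon_i=-I_i$, and the term equals $\epsilon_iI_i+2$.

Summing proves (4).

For Lemma 2, the bound on $S$ holds because $S\sim N(0,n\,\mathrm{Id})$. A $j\times s$ Gaussian matrix has norm at most $\sqrt j+\sqrt s+t$ with probability at least $1-e^{-t^2/2}$. A union bound over submatrices gives (a).

In (b), convexity reduces the claims to weights that are uniform on a set $B$ of $m$ rows. The second claim then follows from (a). For the first, fix a matrix $M$ of unit Frobenius norm. The variables $x_i'Mx_i-\operatorname{tr}M$ are centered with bounded subexponential norm. Their average over $B$ therefore exceeds $t\ge C$ with probability at most $e^{-mt/C}$. There are at most $(5np^2)^m$ choices of $B$, of $m$ positions, and of $M$ in a $1/2$-net on those positions. Take $t=CL$.

Part (c) is (F1) with $H,t\le CdsL$. ∎

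### 5.3 Proof of Theorem 1

We may assume that $kL/n$ is small and that $h=\hat\beta-\beta\ne0$. Choose $u_i\in\partial|\cdot|(r_i(\hat\beta))$ with $X'u\in\lambda\,\partial\|\hat\beta\|_1$. In this proof put $\pi_i=|u_i-I_i|/2\in[0,1]$ and $\Pi=\sum\pi_i$. Then $\mathcal E_0(\hat\beta)\le\Pi$.

Monotonicity of the subdifferential gives $(I_i-u_i)x_i'h=2\pi_i|x_i'h|$. Since $\|S\|_\infty\le\lambda/c$,
$$2\sum\pi_i|x_i'h|=S'h-u'Xh\le\lambda(1+c^{-1})\|h_T\|_1-\lambda(1-c^{-1})\|h_{T^c}\|_1.$$
So $v=h/\|h\|_2$ satisfies
$$\|v\|_1\le C\sqrt k,\qquad\sum\pi_i|x_i'v|\le\lambda\sqrt k.\tag{6}$$

Take $t=(kL/n)^{1/4}$. By (6) and (F3),
$$t\,\Pi\le\sum\pi_i|x_i'v|+\sum(t-|x_i'v|)_+\le C\sqrt{nkL}+nt^2.$$
Hence $\Pi\le Cnt$.

Now suppose that $z$ is independent of $x$, and let $G=\{i:|z_i|<\|h\|_2\}$. If $\pi_i>0$ then $|z_i|\le|x_i'h|$, so (6) gives $\Pi\le\lambda\sqrt k+|G|$. If $i\in G$ and $I_ix_i'v\ge1$, then $\pi_i=1$. Therefore
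$$\sum_{i\in G}(I_ix_i'v-1)_+\le\lambda\sqrt k.$$
Given the noise, $G$ is one of $n+1$ fixed sets. Applying (F3) to each of them, the left side is at least $|G|/C-C\sqrt{nkL}$. So in this case $\Pi\le C\sqrt{nkL}$.

It remains to bound $\hat s=\|\hat\beta\|_0$. Each selected column $X_j$ has $|X_j'(u-I)|\ge(1-c^{-1})\lambda$, and $\|u-I\|_2^2\le4\Pi$. Lemma 2(a) gives $\hat s\,nL\le C(n+\hat sL)\Pi$. Since $\Pi/n$ is small, $\hat sL\le C\Pi$. By (3), $nD(\hat\beta)\le C(\Pi+L)$, which proves both claims. ∎

### 5.4 Proof of Lemma 3

*Number of children.* Let $d_0=\lceil8\log n/\log q\rceil$. Suppose $U$ contains orthonormal vectors $v_1,\dots,v_{d_0}$. Then $\sum_iw_i\sum_l(x_i'v_l)^2\le d_0q^{-1/2}$. By Markov's inequality and $w_i\le1/m$, at least $m/2$ rows satisfy
$$\max_l|x_i'v_l|\le(2d_0)^{1/2}q^{-1/4}\le q^{-1/8}.$$
This event has Gaussian probability at most $q^{-d_0/8}\le1/n$. Lemma 2(c) allows at most $CkqL^2<m/2$ such rows, a contradiction. So $\dim U\le d_0-1$, and there are at most $(3\sqrt q)^{d_0-1}\le n^8$ children.

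*Basic inequality.* Assume $\|\mu-\beta\|_2\le R$, so that $\beta$ is feasible. Write $r_i=r_i(\hat\gamma)$. Since $r-z=X(\beta-\hat\gamma)$,
$$\sum(u_i-I_i)(r_i-z_i)\le\|S\|_\infty\|\beta-\hat\gamma\|_1\le6R\sqrt{nkL}\le m\tau.$$
We have $u_ir_i=(1-\pi_i)|r_i|$, with $\pi_i=1$ if $|r_i|<\tau$ and $\pi_i=0$ if $|r_i|>\tau$. The $i$th term on the left equals $(|z_i|-u_iz_i)+2(I_ir_i)_--\pi_i|r_i|$. Hence
$$\sum\pi_i|z_i|+2\sum(I_ir_i)_-\le(m+\Pi)\tau.\tag{7}$$

*The case $\Pi<m$.* Fewer than $m$ rows have $|r_i|<\tau$. By (7), at most $m$ rows have $I_ir_i\le-\tau$. So $I_ir_i\ge\tau$ on all but $2m$ rows.

Let $e$ be the discarded part of $\hat\gamma-\mu$. Split it into consecutive blocks of $K$ entries, in decreasing order of size. The $L_2$ norms of the blocks sum to at most $\|\hat\gamma-\mu\|_1/\sqrt K$. By Lemma 2(a), the sum of $(x_i'e)^2$ over any $K$ rows is at most $2k\nu^2R^2\le K\tau^2$. So fewer than $K$ rows have $|x_i'e|>\tau$, and the candidate has $\mathcal E_0\le2m+K$.

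*The case $\Pi\ge m$.* By (7), $\sum w_i|z_i|\le2\tau$. Let $h=\beta-\mu$, which is $2k$-sparse, and let $\tilde z_i=\tilde y_i-x_i'h$. Then
$$|\tilde z_i|\le\min(|z_i|,2\nu R)+(|x_i'h|-\nu R)_+.$$
Lemma 2(a) gives
$$\sum w_i\tilde z_i^2\le8\nu R\tau+4k\nu^2R^2/m\le CLR^2/q.\tag{8}$$

Put $e=\sum w_i\tilde z_ix_i$, so that $h=b+(\mathrm{Id}-\Sigma_w)h-e$. We bound the three terms using Lemma 2(b) and the Cauchy–Schwarz inequality.

- Any $kq$ coordinates of $b$ have norm at most $\nu^2R$. So $|b_j|\le CLR/\sqrt{kq}$ for $j\notin J$.
- The $kq$ largest $\omega_j$ involve at most $2k^2q\le m$ matrix entries. So for $j\notin J$ we have $|((\mathrm{Id}-\Sigma_w)h)_j|\le\omega_jR\le CLR/\sqrt{kq}$. This is the only step that needs $k^2$ rows.
- By (8), any $2k$ coordinates of $e$ have norm at most $CLR/\sqrt q$.

Summing over the support of $h$ gives $\|h_{J^c}\|_2\le CLR/\sqrt q$. With (8), this yields
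$$\sum w_i(\tilde y_i-x_i'h_J)^2\le CL^3R^2/q.$$
Least squares is an orthogonal projection, so $(\hat h-h_J)'\Sigma_w(\hat h-h_J)$ obeys the same bound. By the definition of $U$,
$$\|P_{U^\perp}(\hat h-h_J)\|_2\le CL^{3/2}q^{-1/4}R.$$
Some grid point $g$ is within $R\sqrt{d_0/q}\le q^{-1/4}R$ of $P_Uh_J$. Finally, keeping the $k$ largest entries of a vector at most doubles its distance from the $k$-sparse vector $\beta$. ∎

### 5.5 Proof of Lemma 4

When $V<n$, the number of cubes is at most $\prod_l(2a_l/\rho+1)\le3^NV\le3n^3$.

Let $\gamma^*$ be a child within $R_1$ of $\beta$. A $\delta$-error of $\gamma^*$ has $|x_i'(\gamma^*-\beta)|>\nu R_1$, so $\mathcal E_\delta(\gamma^*)\le2k$ by Lemma 2(a). By (4), $\gamma^*$ survives, and every survivor has $\mathcal E_{3\delta}\le C\sqrt{nkL}$.

Suppose $V\ge n$. Let $i$ be a $0$-error of the average that is not a $3\delta$-error of any $\gamma_l$. The numbers $I_ir_i(\gamma_l)+3\delta$ are nonnegative, and their sum is less than $\rho$. Hence
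$$\max_l|x_i'(\gamma_l-\gamma_0)|\le\rho.$$
For Gaussian $x$, the conditional standard deviation of $x'(\gamma_l-\gamma_0)$ given the preceding ones is $a_l$. So this event has probability at most $1/V\le1/n$. By Lemma 2(c), it contains at most $CkL^2$ rows. The average therefore has
$$\mathcal E_0\le C(N+1)\sqrt{nkL}+CkL^2\le CL^2\sqrt{nk}.$$

Suppose $V<n$. The $a_l$ are nonincreasing and $2^N\ge n$, so $a_N<2\rho$. Every survivor is thus within $2\rho$ of the affine span of the $\gamma_l$. The member kept from the cube of $\gamma^*$ is within $(\sqrt N+4)\rho$ of $\gamma^*$. Its distance from $\beta$ is at most
$$CL^2R_1\le CL^{7/2}q^{-1/4}R\le R/2$$
when $C_3$ is large. ∎

### 5.6 Proof of Theorem 2

With probability at least $1-e^{-n/C}\ge1-1/p$, some $i$ has $I_ix_i'\beta\ge\|\beta\|_2$. Then $\|Y\|_\infty\ge\|\beta\|_2$, so the initial list has a member within $R$ of $\beta$.

If a member $\mu$ has children, then at least $m>k$ rows have $|r_i(\hat\gamma)|\le\tau$. The entries of $X$ are bounded by $\nu$, so these rows have $|r_i(\mu)|\le(1+\nu\sqrt{2k})R$. This is impossible once the right side is below $\delta_*$, which bounds the number of rounds. Each round involves at most $3n^3$ refinements and $3n^{11}$ children.

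Call a candidate good if $\mathcal E_0\le2m+K+CL^2\sqrt{nk}$. Consider a round whose list has a member within $R$ of $\beta$. By Lemmas 3 and 4, either a good candidate enters the pool, or the procedure continues and the next round has the same property. The procedure stops, so the pool contains a good candidate.

All candidates are $2K$-sparse, and $K\le CkL^{29}$. By (5),
$$nD(\tilde\beta)\le C\big(m+K+\sqrt{nKL}\big)\le CL^{15}\big(\sqrt{nk}+k^2\big).\qquad∎$$

### 5.7 Proof of Theorem 3

Rows with $x_i=0$ are never errors, and we leave them out of all sums.

*A uniform bound on the score.* We claim that, with probability at least $1-1/n$ and with $\sigma=C\sqrt{p\log n}\ge\sqrt p$,
$$\Big|\sum I_if_i\Big|\le\sigma\|f\|_2\quad\text{whenever } f_i=\frac{x_i'h}{\|A'x_i\|_2},\ h\in\mathbb R^p,\ A\text{ invertible}.\tag{9}$$

First replace $A'$ by a $3\times p$ matrix $Q$ with all $Qx_i\ne0$, and scale $h$ so that $\|f\|_2=1$. Round each $f_i$ toward zero to a multiple of $1/n$. This changes the sum by at most $1$. The rounded vector is determined by the signs of $x_i'h$ and of $(x_i'h)^2-(l/n)^2\|Qx_i\|_2^2$, for $i,l\le n$. By (F2) it takes at most $(Cn)^{8p}$ values, so Hoeffding's inequality proves the bound for all $Q$ and $h$.

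Now take $Q=\Gamma A'$, where $\Gamma$ is a $3\times p$ standard Gaussian matrix, and average over $\Gamma$. For a unit vector $\xi$ we have $E\|\Gamma\xi\|_2^{-1}=\sqrt{2/\pi}$ and $E\|\Gamma\xi\|_2^{-2}=1$. This gives (9).

*The iteration.* In this proof let $m=4\sigma\sqrt{np}$ and $\eta=m/(128n^2)$. We may assume $m\le n$. Start from $\mu=0$ and $A=(R/2p)\,\mathrm{Id}$. Given $(\mu,A)$, define
$$\xi_i=\frac{A'x_i}{\|A'x_i\|_2},\qquad\rho_i=\frac{r_i(\mu)}{\|A'x_i\|_2},\qquad B=\{i:|\rho_i|\le1\},$$
$$g=\sum_{i\notin B}\operatorname{sign}(\rho_i)\xi_i,\qquad H=\sum_{i\in B}\xi_i\xi_i',\qquad G=\sum_i\xi_i\xi_i',$$
$$M=\frac H{4p}-\frac{\sigma^2G}{4m}+\frac{m/2-4|B|}{(4p)^2}\,\mathrm{Id}.$$
Update $A^+=A(\mathrm{Id}+\eta M)^{-1}$ and $\mu^+=\mu+\eta A^+g$. Run $\lceil2^{10}n\log(2R^2)\rceil+1$ steps. Let $\check\beta$ be the result of applying $\operatorname{sel}$ to all the centers $\mu$.

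*The ellipsoid $\{\mu+Av:\|v\|_2\le4p\}$ loses volume.* Direct calculation gives $\operatorname{tr}M\ge m/(64p)$ and $\|M\|\le n/p$. Hence
$$\log\det(\mathrm{Id}+\eta M)\ge\frac{\eta m}{64p}-\frac{\eta^2n^2}p=\frac{\sigma^2}{2^{10}n}\ge\frac p{2^{10}n}.\tag{10}$$

*If $\mathcal E_0(\mu)\ge m$, it keeps every point whose residual signs equal $I$.* Let $\mu+Av$ be such a point and put $a_i=\xi_i'v$. Then $-I_ia_i=|\rho_i-a_i|-I_i\rho_i$. This is at least $1$ if $i\notin B$ is an error of $\mu$, and at least $|a_i|-2$ if $i\in B$. Therefore
$$g'v\ge\sum_iI_ia_i+2(m-|B|)+\sum_{i\in B}(|a_i|-2).$$
By (9), the first sum is at least $-m-\sigma^2v'Gv/(4m)$. Also $|a_i|\ge a_i^2/(4p)$. With $\kappa=\|v\|_2^2/(4p)^2\le1$, we obtain
$$v'Mv-g'v\le-m/2+4n(1-\kappa).$$
The new coordinates of the point are $v^+=v+\eta(Mv-g)$, and $\|Mv-g\|_2\le5n$. So
$$\|v^+\|_2^2\le\|v\|_2^2-\eta m+8\eta n(1-\kappa)+25\eta^2n^2\le\|v\|_2^2+(1-\kappa)\le(4p)^2.$$

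*Conclusion.* The first ellipsoid is the ball of radius $2R$. It contains the open ball of radius $1/R$ around $\beta$, on which the residual signs equal $I$. If every center had at least $m$ errors, the last ellipsoid would still contain that ball, contradicting (10). So some center has fewer than $m$ errors, and (5) finishes the proof. ∎

### 5.8 Proof of Theorem 4

(a) Under $P_0$, the response is uniform on $[-\varepsilon,\varepsilon]$ with probability at least $\varepsilon/C$. So $D(\gamma)\ge(\varepsilon/C)\,E\min(|x'\gamma|/\varepsilon,1)$, which gives the first claim.

For the second, the event $\{\varepsilon/2\le|t|\le\varepsilon,\ |x'\gamma|\le\varepsilon/4\}$ has probability at least $\varepsilon/C$. On it, $y$ has conditional density $1/(4\varepsilon)$ between $x'\gamma$ and $t$. The conditional error is then at least $1/16$.

(b) Let $\psi(t)=E(\operatorname{sign}y\mid x)=t\,1\{|t|\le\varepsilon\}/(2\varepsilon)$, and write $x^{(j)}$ for the $j$th coordinate of $x$. For $|s|\le2$,
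$$Ee^{sx^{(j)}\operatorname{sign}y}=e^{s^2/2}+e^{s^2(1-\beta_j^2)/2}E[\psi(t)\sinh(s\beta_jt)]\le\exp\Big(\frac{s^2}2+\frac{|s|\varepsilon^2}{\sqrt k}\Big).$$
Apply Chernoff's bound with $s=\pm2\sqrt{L/n}$. With probability at least $1-2/p$,
$$\|X'\operatorname{sign}(Y)\|_\infty\le2\sqrt{nL}+n\varepsilon^2/\sqrt k<\lambda.$$
Zero is then the only solution of (2), and (a) applies.

(c) Let $H_j$ be the orthonormal Hermite polynomials. Cramér's inequality gives $|H_j|\le2$ on $[-1,1]$. Expand
$$\frac{dP_T}{dP_0}=\sum_{j\ge0}g_j(y)H_j(t),\qquad g_j(y)=E_{P_T}(H_j(t)\mid y).$$
Put $\alpha_j=Eg_j(y)^2$, so that $\alpha_0=1$.

The event $|y|\le\varepsilon$ has probability at most $\varepsilon$. On it, $t$ is a Gaussian variable conditioned on $|t|\le\varepsilon$. So $g_1=0$ and $|g_j|\le2$ there.

For $|y|\ge1/\varepsilon$, the conditional density of $t$ relative to the Gaussian is proportional to $1+A_y(t)+B_y(t)$, where
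$$|A_y(t)|\le1\{|t|\le\varepsilon\},\qquad|B_y(t)|\le e^{|t|-1/\varepsilon}\,1\{|t|>1/\varepsilon\}.$$
The normalizing constant is at least $P(\varepsilon<|t|\le1/\varepsilon)\ge1/2$. The Gaussian $L_2$ norm of $B_y$ is at most $C\varepsilon^2$. Hence $|g_1|\le C\varepsilon^2$ and $|g_j|\le C\varepsilon$ there, for $j\ge2$. Altogether,
$$\alpha_1\le C\varepsilon^4,\qquad\alpha_j\le C\varepsilon\quad(j\ge2).\tag{11}$$

Let $\Lambda$ be the likelihood ratio of the mixture for the whole sample, projected onto functions of degree at most $d$ in $X$. Let $\Phi(\varrho)=(\sum_j\alpha_j\varrho^j)^n$, and let $\Phi_d$ be its truncation at degree $d$. For unit vectors $\beta,\tilde\beta$ we have $EH_j(x'\beta)H_l(x'\tilde\beta)=1\{j=l\}(\beta'\tilde\beta)^j$. It follows that
$$E_0\Lambda^2=E\,\Phi_d(\ell/k),$$
where $\ell$ is the size of the intersection of two independent uniform $k$-sets.

If $\ell\le d$, then $\ell/k\le1/2$. For small $c_0$, (11) gives
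$$\Phi(\ell/k)\le\exp\Big(C\ell\Big(\frac{n\varepsilon^4}k+\frac{n\varepsilon d}{k^2}\Big)\Big)\le p^{\ell/8}.$$
If $\ell>d$, the coefficients are nonnegative, so $\Phi_d(\ell/k)\le(\ell/d)^d\,\Phi(d/k)\le e^\ell p^{d/8}$. In both cases $\Phi_d(\ell/k)\le(ep^{1/8})^\ell$.

Since $P(\ell\ge j)\le\binom kj(k/p)^j$ and $k^3\le p$,
$$E_0\Lambda^2\le\exp\big(ep^{1/8}k^2/p\big)\le1+Cp^{-1/5}.$$
Finally, $E_1f-E_0f=E_0[(f-E_0f)(\Lambda-1)]$, and the Cauchy–Schwarz inequality completes the proof. ∎
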